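\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newcommand{\Idx}{\mathop{\mathrm{Idx}}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem*{assumption}{Assumption}

\title{A Short Proof of the Convergence Rate of Stratified MCMC\\
for Non-Reversible Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of a corrected form of the theorem of Earle and
Mattingly that bounds the convergence rate of the injection measure method by
a coupling probability within strata and a mixing rate between strata. The
proof combines a Cauchy--Schwarz inequality with a $2\times2$ linear recursion,
and uses two of the five original assumptions. A finite example shows that the
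original statement needs two changes. The rate cannot be read as a one-step
contraction factor in total variation, and it must account for any delay before
the chain on the strata starts to contract. When there is no delay, we obtain
exactly the original rate. The same inequality shows that the eigenvector
version converges locally at a rate that depends only on the coupling
probability.
\end{abstract}

\section{Introduction}

A stratified Markov chain Monte Carlo method cuts the state space into strata,
simulates the chain in each, and reassembles the results. For non-reversible
dynamics, one must also learn how trajectories enter each stratum. Exact
milestoning \cite{ABE} and non-equilibrium umbrella sampling \cite{DMTVW} do
this iteratively, and the injection measure method of Earle and Mattingly
\cite{EM} is a general scheme of this kind.

The main quantitative result of \cite{EM}, Theorem~3.3 there, concerns the
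basic version of the method. It gives a convergence rate in terms of a
microscopic coupling probability $c$ and a macroscopic mixing rate $\lambda$.
Its proof splits a pair of measures into three parts, treats two cases by
coupling, and controls a transition matrix that changes with the iteration,
which requires a separate global convergence theorem. We know of no other proof.

In this article we use a linear argument instead. We expand the error into
terms, estimate each term once in $L^2$ and once in total variation, and
multiply the estimates. This gives an explicit criterion for a number $r$ to be
a convergence rate. It shows at once that the rate is at most
\[
  \lambda+\sqrt{3\Gamma(1-c)},
\]
where $\Gamma\ge1$ is the prefactor in the geometric mixing of the chain on the
strata. A calculation with real numbers then shows that the rate formula of
\cite{EM} also satisfies the criterion.

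The theorem is false as printed, so we do not prove it verbatim. (All
references to \cite{EM} are to the arXiv text of November 2021.) We make two
changes. First, the one-step contraction holds in a norm equivalent to total
variation, and in total variation itself the bound has the form $Cq^n$. This is
also what the argument in \cite{EM} aims at, since it works in an auxiliary
metric. Second, the constant $S=1/(1-\lambda)$ in the formula for $q$ becomes
$\Gamma/(1-\lambda)$. If the chain on the strata contracts from its first step,
then $\Gamma=1$ and the rate is unchanged. We show that neither change can be
omitted, though we do not claim that the dependence on $\Gamma$ is optimal.

Several ingredients are borrowed. Tracking the strata weights separately, in a
norm adapted to the chain on the strata, is the idea of \cite{EM}. The
splitting of a minorized kernel goes back to Doeblin; see also
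\cite{Nummelin}. Our $L^2$ inequality is a stratum-wise form of the bound that
a minorization gives on the contraction of divergences \cite{Raginsky}. The
orthogonal projection onto the strata is standard in the analysis of iterative
aggregation \cite{MS,MP,EVK}, and our treatment of the eigenvector version
follows that line of work. Markov chain decomposition \cite{MR,Qin} gives
related bounds from $L^2$ hypotheses, whereas the hypotheses here are in total
variation. The way we combine the two norms is modeled on Hadamard's
three-circles theorem. No result from these works is used without proof.

Section~\ref{method} describes the method and the idea of the proof.
Section~\ref{results} states the assumptions and theorems.
Section~\ref{example} gives the counterexample, and Section~\ref{proofs}
contains the proofs.

\section{The Injection Measure Method}\label{method}

\subsection{Intuition Behind the Proof}

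An injection measure can have the wrong weights on the strata, or the wrong
shapes within them. The constant $\lambda$ damps the first kind of error and
$c$ damps the second, but each kind can generate the other. The argument in
\cite{EM} treats the total variation distance as the sum of these two errors.
In general it is only bounded above by their sum, and separating them loses a
constant factor. In $L^2$ the two errors are orthogonal and nothing is lost,
but the assumption on $\lambda$ is not made in that norm.

We therefore sort the error after $n$ iterations by the number of iterations it
has spent as an error of shape. If that number is large, the $L^2$ estimate
makes the term small. If it is small, the losses in total variation are few and
the term decays through $\lambda$. A geometric mean handles all terms at once.

\subsection{Setting and Notation}

Let $A_1,\dots,A_J$ be a measurable partition of the state space $A$, and write
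$\Idx(x)=j$ for $x\in A_j$. The exit kernel $Q(x,\cdot)$ is the law of the
sampled process, started at $x$, at the first time its index changes. Our
proofs apply to any Markov kernel $Q$ on $A$, so they cover the overlapping
strata, random exit thresholds and lazy variants of \cite{EM}.

For a finite signed measure $e$, let $\|e\|=|e|(A)$, and let
$a(e)=(e(A_1),\dots,e(A_J))$ be its vector of weights. On vectors, $\|\cdot\|$
is the $\ell^1$ norm. Our estimates are homogeneous, so the usual factor $1/2$
in the total variation distance plays no role.

Let $\nu^*=\nu^*Q$ be an equilibrium injection measure, and put
$a^*=a(\nu^*)$. As in \cite{EM}, we take $a_j^*>0$ for all $j$, and define
\[
  \nu_j^*=\nu^*(\,\cdot\cap A_j)/a_j^*,\qquad G^*_{ij}=\nu_i^*Q(A_j).
\]
Operators act on measures from the right. The weight part and the shape part of
$e$ are
\[
  eE=\sum_j e(A_j)\,\nu_j^*,\qquad eD=e-eE .
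\]
Let $\|e\|_2$ be the $L^2(\nu^*)$ norm of $de/d\nu^*$, taken to be infinite if
there is no density. Then $\|e\|\le\|e\|_2$. On densities, $E$ is conditional
expectation given the index, so $\|e\|_2^2=\|eE\|_2^2+\|eD\|_2^2$.

\subsection{Statement of the Algorithm}

Like \cite{EM}, we analyze the iterations without sampling error. The
\emph{basic version} is
\[
  \nu^{n+1}=\nu^nQ .
\]
In the \emph{eigenvector version}, the state is a family of probability
measures $\nu_j^n$ on the strata $A_j$. One finds the invariant probability
vector $z^n$ of the matrix $G^n_{ij}=\nu_i^nQ(A_j)$ and sets
$\nu^n=\sum_jz_j^n\nu_j^n$. Then $\nu_j^{n+1}$ is $\nu^nQ$ conditioned on $A_j$.

\section{Main Results}\label{results}

\subsection{Assumptions}

We need one microscopic and one macroscopic assumption, and keep their labels
from \cite{EM}.

\begin{assumption}[A2]
There are $c\in(0,1)$ and probability measures $\tilde\xi_1,\dots,\tilde\xi_J$
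such that $Q(x,\cdot)\ge c\,\tilde\xi_j$ whenever $x\in A_j$.
\end{assumption}

In \cite{EM}, $\tilde\xi_j$ is the exit law from quasi-stationarity. Here it
may be arbitrary. We write $s=1-c$ throughout.

\begin{assumption}[B2]
There are $\lambda\in(0,1)$ and $m\ge1$ such that
$\|w(G^*)^{n+1}\|\le\lambda\|w(G^*)^n\|$ whenever $n\ge m$ and $w$ is a
difference of probability vectors.
\end{assumption}

Every vector with sum zero is a multiple of such a difference, and $G^*$ does
not increase norms. Hence
\begin{equation}\label{gamma}
  \Gamma:=\sup\Big\{\lambda^{-n}\|w(G^*)^n\| \;:\; n\ge0,\ \|w\|=1,\
  \textstyle\sum_jw_j=0\Big\}\in[1,\lambda^{-m}].
\end{equation}
We have $\Gamma=1$ exactly when the inequality in (B2) holds for all $n\ge0$.

Theorem~3.3 of \cite{EM} also assumes irreducibility (A0), a Lyapunov condition
(A1), a lower bound on the law of the index after many exits (B1), and a moment
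bound on $\nu^0$. We use none of these.

\subsection{Main Theorems}

Our first theorem is the criterion. The parameter $k$ sets the weights in the
geometric mean of the two estimates.

\begin{theorem}\label{criterion}
Assume (A2) and (B2). Suppose that $r\in(0,1)$ and a real number $k\ge1$ satisfy
\begin{equation}\label{cond}
  \Gamma\,s^{(k+1)/2}\,(1-\lambda+2r^k)<r^k(r^k-\lambda).
\end{equation}
Then there is $C<\infty$ such that $\|eQ^n\|\le Cr^n\|e\|$ for all $n\ge0$ and
all finite signed measures $e$ with $e(A)=0$.
\end{theorem}

For example, $k=1$ allows $r=\lambda+\sqrt{3\Gamma s}$ whenever this is less
than $1$. For bounded $\Gamma$, this is the order $\max(\lambda,\sqrt{1-c})$
anticipated in \cite{EM}.

To state the rate of Earle and Mattingly, define for $S>0$
\begin{equation}\label{qdef}
  q(S)=\inf_{0<\beta<1}\ \inf_{0<\alpha<\frac{\beta c}{S(1-c)}}
  \max\left(1-\beta c+\alpha S(1-c),\
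  \frac{1+(1-\beta)\alpha\lambda}{1+(1-\beta)\alpha}\right)<1 .
\end{equation}
Their Theorem~3.3 asserts that the basic version satisfies
\begin{equation}\label{printed}
  \|\nu^{n+1}-\nu^*\|\le q_n\|\nu^n-\nu^*\|\quad\text{for some sequence }
  q_n\to q\big(1/(1-\lambda)\big).
\end{equation}
The corrected statement follows by checking \eqref{cond} at $r=q$.

\begin{theorem}\label{main}
Assume (A2) and (B2), and let $q=q\big(\Gamma/(1-\lambda)\big)$. There is
$C<\infty$ such that, for every initial probability measure $\nu^0$, the basic
version satisfies
\[
  \|\nu^n-\nu^*\|\le Cq^n\|\nu^0-\nu^*\|,\qquad n\ge0 .
\]
Moreover, there is a norm $\|\cdot\|_q$ on measures of mass zero, equivalent to
total variation, such that $\|\nu^{n+1}-\nu^*\|_q\le q\|\nu^n-\nu^*\|_q$ for
every $n\ge0$.
\end{theorem}

Our last theorem is a by-product. The eigenvector step makes the weight error
cancel from the $L^2$ inequality, so that only $c$ remains.

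\begin{theorem}\label{eigen}
Assume (A2) and (B2). There are $\delta_0>0$ and $C<\infty$ such that, if
$\delta:=\max_j\|\nu_j^0-\nu_j^*\|<\delta_0$, the eigenvector version is well
defined and $\|\nu^n-\nu^*\|\le C\delta\,(1-c)^{n/2}$ for all $n\ge0$.
\end{theorem}

Theorem~3.4 of \cite{EM} states the rate $1-c/(1+r^\infty)$, where $r^\infty$
measures the sensitivity of $a^*$ to $G^*$. Our rate is smaller exactly when
$r^\infty>\sqrt{1-c}$. We do not recover their rate for smaller $r^\infty$, or
their explicit neighborhood of $\nu^*$. We also do not revisit the
identification of the occupation measure of $\nu^*$ in \cite[Theorem~3.1]{EM},
which plays no part in the rates.

\section{An Explicit Example}\label{example}

We now show why \eqref{printed} has to be changed. The example is a shift
register in which the stratum records all the bits but one.

\begin{proposition}\label{counter}
Let $c\in(0,1)$ and $m\ge1$. There is a finite stratified chain that satisfies
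(A0)--(A2), (B1) and (B2) of \cite{EM}, with this $c$ and with $\lambda=1/2$,
and there is $\nu^0\ne\nu^*$ such that
\[
  \|\nu^n-\nu^*\|=(1-c)^{\lfloor n/(m+1)\rfloor}\,\|\nu^0-\nu^*\| .
\]
If $m=1$, then $\Gamma=1$.
\end{proposition}

The ratio of successive errors equals $1$ infinitely often, so \eqref{printed}
fails even when $\Gamma=1$. Also, the exponential rate $(1-c)^{1/(m+1)}$ tends
to $1$ as $m\to\infty$. So no rate below $1$ that depends only on $c$ and
$\lambda$ is valid, even with a prefactor.

\begin{proof}
The states are $(i;x_0,\dots,x_m)\in\{1,2,3\}\times\{0,1\}^{m+1}$, and the
stratum of a state is labeled by $(i;x_1,\dots,x_m)$. With probability $c$, the
sampled chain \emph{refreshes}: it replaces $x_0$ by a fair bit. With
probability $s$, it \emph{moves}: it changes $i$ to one of the other two
values, chosen uniformly, and rotates the bits to $(x_1,\dots,x_m,x_0)$.

This chain is finite and irreducible, which gives (A0) and (A1). Its exits are
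exactly its moves, and the unique quasi-stationary law in each stratum is
uniform. A step of $Q$ is a refresh followed by a move with probability $c$,
and a move alone otherwise. This gives (A2), and shows that $\nu^*$ is uniform.
All entries of $Q^{m+1}$ are positive, which gives (B1).

The matrix $G^*$ changes $i$ as above, discards $x_1$ and appends a fair bit.
After $m$ steps the bits are uniform and independent of $i$. The walk of $i$
multiplies every vector with sum zero by $-1/2$. So (B2) holds with
$\lambda=1/2$, and for $m=1$ its inequality holds from $n=0$.

Under $\nu^0$, let the coordinates be independent, with $x_m$ biased and all
the others uniform. The biased bit travels around the register. Once in every
$m+1$ steps of $Q$ it is exposed to a refresh, which multiplies its bias by $s$.
\end{proof}

\section{Proofs}\label{proofs}

Below, $C$ denotes finite constants that do not depend on the iteration number,
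the summation index or the initial measure.

\subsection{The Equilibrium Injection Measure and the One-Step Estimates}

Let $H(x,\cdot)=\tilde\xi_{\Idx(x)}$. By (A2), there is a Markov kernel $R$ with
\[
  Q=cH+sR .
\]
This already gives existence of an equilibrium. Put
$\eta_j=\sum_{i\ge0}cs^i\,\tilde\xi_jR^i$, let $p$ be an invariant probability
vector of the stochastic matrix with rows $a(\eta_j)$, and let
$\nu=\sum_jp_j\eta_j$. Then $a(\nu)=p$, and so
$\nu Q=c\sum_jp_j\tilde\xi_j+s\,\nu R=\nu$. Uniqueness follows from
Theorem~\ref{main}.

The first lemma describes how $Q$ damps errors of shape in each of the two
norms.

\begin{lemma}\label{onestep}
Under (A2), every finite signed measure $e$ satisfies $\|eDQ\|\le s\|eD\|$. If
$\|e\|_2<\infty$, then also
\begin{equation}\label{L2}
  \|eQ\|_2^2\le\|eE\|_2^2+s\|eD\|_2^2 .
\end{equation}
\end{lemma}

\begin{proof}
The measure $eH$ depends only on $a(e)$, so $eH=eEH$ and $eDH=0$. Thus
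$eDQ=s\,eDR$, which gives the first claim. For bounded measurable $f$, we have
$(eQ)f=c\,(eE)(Hf)+s\,e(Rf)$. By Cauchy--Schwarz,
\[
  |(eQ)f|^2\le\Big(c\|eE\|_2^2+s\|e\|_2^2\Big)
  \Big(c\,\nu^*\big((Hf)^2\big)+s\,\nu^*\big((Rf)^2\big)\Big).
\]
The first factor equals $\|eE\|_2^2+s\|eD\|_2^2$. By Jensen's inequality, the
second is at most $\nu^*Q(f^2)=\nu^*(f^2)$. Duality gives \eqref{L2}.
\end{proof}

\subsection{Convergence Proof for the Basic Algorithm}

We expand $Q^n=((E+D)Q)^n$ and collect terms by the number of factors $D$.

\begin{proof}[Proof of Theorem~\ref{criterion}]
Put $\rho=r^k$ and $\epsilon=\Gamma s^{(k+1)/2}$. Condition \eqref{cond} forces
$\rho>\lambda$. It then gives $s^{(k+1)/2}<r^{2k}\le r^{k+1}$, so $s<r$.

Let $e(A)=0$, and suppose first that $\|e\|_2<\infty$. Set $e_{0,0}=e$, set
$e_{0,i}=0$ for $i\ne0$, and define
\[
  e_{n+1,i}=(e_{n,i}E+e_{n,i-1}D)\,Q .
\]
Each $e_{n,i}$ has mass zero and vanishes unless $0\le i\le n$, and
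$eQ^n=\sum_ie_{n,i}$.

\emph{The estimate in $L^2$.} By \eqref{L2},
$\|e_{n+1,i}\|_2^2\le\|e_{n,i}E\|_2^2+s\|e_{n,i-1}D\|_2^2$. Hence
$\sum_is^{-i}\|e_{n,i}\|_2^2$ does not increase with $n$, and so
\begin{equation}\label{first}
  \|e_{n,i}\|\le s^{i/2}\|e\|_2 .
\end{equation}

\emph{The estimate in total variation.} For vectors with sum zero, let
$|w|=\sup_{n\ge0}\lambda^{-n}\|w(G^*)^n\|$. Then $|wG^*|\le\lambda|w|$, and
$\|w\|\le|w|\le\Gamma\|w\|$ by \eqref{gamma}. Every signed measure $\mu$
satisfies $a(\mu EQ)=a(\mu)G^*$ and $\|\mu E\|=\|a(\mu)\|$. So
Lemma~\ref{onestep} gives
\[
  |a(e_{n+1,i})|\le\lambda|a(e_{n,i})|+\Gamma s\|e_{n,i-1}D\|,\qquad
  \|e_{n+1,i}\|\le|a(e_{n,i})|+s\|e_{n,i-1}D\|,
\]
and $\|e_{n+1,i}D\|$ is at most the sum of these two bounds. With
$t=s^{(k-1)/2}$, the quantities $x_n=\sum_it^i\|e_{n,i}D\|$ and
$y_n=\sum_it^i|a(e_{n,i})|$ therefore satisfy
\[
  y_{n+1}\le\lambda y_n+\epsilon x_n,\qquad
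  x_{n+1}\le(1+\lambda)y_n+2\epsilon x_n .
\]
Let $U_n=(1+\lambda)y_n+(\rho-\lambda)x_n$. By \eqref{cond},
\[
  U_{n+1}\le\rho(1+\lambda)y_n+\epsilon(1-\lambda+2\rho)x_n\le\rho\,U_n .
\]
Since $t^i\|e_{n,i}\|\le x_n+y_n$ and $U_0\le C\|e\|_2$, we obtain
\begin{equation}\label{second}
  \|e_{n,i}\|\le Cr^{kn}s^{-i(k-1)/2}\|e\|_2 .
\end{equation}

\emph{The geometric mean.} Multiply \eqref{second} by the $(k-1)$-th power of
\eqref{first}. The powers of $s$ cancel, leaving $\|e_{n,i}\|\le Cr^n\|e\|_2$.
Thus $\|eQ^n\|\le C(n+1)r^n\|e\|_2$. As \eqref{cond} is strict, the same holds
with a slightly smaller $r$, and therefore
\begin{equation}\label{smooth}
  \|eQ^n\|\le Cr^n\|e\|_2 .
\end{equation}

\emph{General $e$.} Splitting $(cH+sR)^n$ at its first factor $H$ gives
\[
  eQ^n=s^n\,eR^n+c\sum_{i=0}^{n-1}s^i\,(eR^iH)\,Q^{n-1-i}.
\]
Each $eR^iH$ has mass zero. Since $\nu^*=\nu^*Q\ge ca_j^*\tilde\xi_j$, it has a
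density bounded by $\|e\|/(c\min_ja_j^*)$. Apply \eqref{smooth} to these
measures and sum, using $s<r$.
\end{proof}

\subsection{Basic Version -- The Rate of Earle and Mattingly}

What remains is a statement about real numbers.

\begin{lemma}\label{arith}
Let $c,\lambda\in(0,1)$, $\Gamma\ge1$ and $S=\Gamma/(1-\lambda)$. Then
\eqref{cond} holds with $r=q(S)$ and some $k\ge1$.
\end{lemma}

\begin{proof}
If $M<1$ is the maximum in \eqref{qdef} for some $\alpha,\beta$, then
\[
  M-s\ge(1-\beta)c+\alpha Ss,\qquad (1-\beta)\alpha(M-\lambda)\ge1-M .
\]
So $M>\max(s,\lambda)$, and the AM--GM inequality gives
$(M-s)^2(M-\lambda)\ge4Scs(1-M)$. This inequality passes to the infimum
$q=q(S)<1$, and forces $q>\max(s,\lambda)$. Write
\[
  u=1-q,\qquad d=q-\lambda,\qquad \ell=u+d=1-\lambda,\qquad
  p=\frac{4\Gamma u}{\ell d}.
\]
We have shown that $(q-s)^2\ge pcs$. Since $q-s\le qc$, also $ps\le q^2c$.

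If $d\le u$, take $k=1$. Then $\ell\le2u$, so $\ell+2q\le2$ and
$\Gamma s\le q^2c\,\ell d/(4u)<qd/2$. This is \eqref{cond}.

If $d>u$, take $k=d/u$, and put
\[
  \rho=q^k,\qquad \theta=\frac{d-u}{\ell}\in(0,1),\qquad
  b=\frac{k+1}2=\frac1{1-\theta},\qquad v=\frac{\ell(1+\theta)^2}4 .
\]
Then $u=\ell(1-\theta)/2$, $d=\ell(1+\theta)/2$ and $p=(1-\theta^2)\Gamma/v$.
We combine three inequalities.

First, divide the identity $(q-s)^2=c(q^2-s)+su^2$ by $cs$, and use
$1/c=1+s/c\le1+1/p$. This gives $q^2/s\ge(1+p)(1-u^2/p)$. As $bu^2/p\le d/8$,
Bernoulli's inequality gives $(1-u^2/p)^b\ge1-d/8\ge e^{-d/7}$. Hence
\begin{equation}\label{i1}
  s^b\le q\rho\,e^{d/7}(1+p)^{-b}.
\end{equation}

Second, $\tanh(kx)\le k\tanh x$ for $x\ge0$, so
$\frac{1-\rho}{1+\rho}\le k\frac{1-q}{1+q}$. Equivalently,
$\rho\ge\frac{2-\ell}{2+\ell\theta}$. The left side below increases with
$\rho$, and $v=\ell\theta+(1-\theta)u/2$, so
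\begin{equation}\label{i2}
  \frac{\rho-\lambda}{\ell+2\rho}
  \ge\frac{\ell(1-\theta+\ell\theta)}{4+\ell^2\theta}
  \ge\frac{\ell(1-\theta+v)}{(4+\ell\theta)(1+u/2)} .
\end{equation}

Third, weighted AM--GM gives $1-\theta+v\ge(v/\theta)^\theta$ and
$1+p\ge\theta^{-2\theta^2}(\Gamma/v)^{1-\theta^2}$. On $(0,1)$ we have
$\log\frac1\theta\ge2\frac{1-\theta}{1+\theta}$ and
$\theta-\log(1+\theta)\ge\theta^2/4$. Therefore
\begin{equation}\label{i3}
  \ell(1-\theta+v)(1+p)^b
  \ge\frac{\Gamma\ell}{v}\,\theta^{-\theta(1+\theta)/(1-\theta)}
  \ge\frac{4\Gamma e^{2\theta}}{(1+\theta)^2}\ge4\Gamma e^{\theta^2/2}.
\end{equation}

By \eqref{i1}--\eqref{i3} and $1+x\le e^x$,
\[
  \log\frac{\Gamma s^b(\ell+2\rho)}{\rho(\rho-\lambda)}
  \le-u+\frac d7+\frac{\ell\theta}4+\frac u2-\frac{\theta^2}2
  =\frac{\ell(16\theta-5)-14\theta^2}{28}.
\]
This is negative, because $0<\ell<1$ and $14\theta^2-16\theta+5$ has no real
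root. So \eqref{cond} holds.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
By Lemma~\ref{arith} and Theorem~\ref{criterion}, $\|eQ^n\|\le Cq^n\|e\|$
whenever $e(A)=0$. The norm $\|e\|_q=\sup_{n\ge0}q^{-n}\|eQ^n\|$ then satisfies
$\|e\|\le\|e\|_q\le C\|e\|$ and $\|eQ\|_q\le q\|e\|_q$. Both claims follow,
since $\nu^n-\nu^*=(\nu^0-\nu^*)Q^n$.
\end{proof}

\subsection{Local Convergence of the Eigenvector Version}

This version is nonlinear. We linearize it, apply \eqref{L2}, and return to
total variation by the splitting used above. For finite chains, the
corresponding $L^2$ analysis of the linearization is in \cite{EVK}.

\begin{proof}[Proof of Theorem~\ref{eigen}]
Encode a state $(\nu_j)$ by $h=\sum_ja_j^*(\nu_j-\nu_j^*)$, so that $h=hD$. Its
transition matrix is $G=G^*+O(\|h\|)$. By \eqref{gamma}, $I-G^*$ is invertible
on vectors with sum zero, and hence so is $I-G$ for small $h$. The invariant
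vector $z$ of $G$ is then unique, and it solves $(z-a^*)(I-G)=a(hQ)$. In
particular, $z$ is positive for small $h$.

Let $w$ be the solution of $w(I-G^*)=a(hQ)$ with sum zero, and put
$hW=\sum_jw_j\nu_j^*$. Then $\nu=\sum_jz_j\nu_j$ satisfies
$\nu-\nu^*=hW+h+O(\|h\|^2)$. The next state $(\nu_j')$ obeys
$(\nu-\nu^*)QD=\sum_jz_j(\nu_j'-\nu_j^*)$, so it is encoded by
\[
  h'=hT+O(\|h\|^2),\qquad hT:=(hW+h)QD .
\]
The equation for $w$ says that $(hW+h)QE=hW$. So for $\|h\|_2<\infty$,
inequality \eqref{L2} applied to $hW+h$ reads
\[
  \|hW\|_2^2+\|hT\|_2^2\le\|hW\|_2^2+s\|h\|_2^2,
  \qquad\text{that is,}\qquad \|hT\|_2\le\sqrt s\,\|h\|_2 .
\]

Next, $DQ=sDR$ gives $DT=sRD+F$, where $F=(DWQ-sER)D$. Since
$s\,\nu_j^*R\le\nu_j^*Q\le\nu^*/a_j^*$, we have $\|eF\|_2\le C\|e\|$ for all
$e$. Iterating,
\[
  hT^n=s^n\,hR^nD+\sum_{i=0}^{n-1}s^i\,(hR^iF)\,T^{n-1-i},
  \qquad\text{so}\qquad \|hT^n\|\le Cs^{n/2}\|h\| .
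\]
Thus $N(h)=\sup_{n\ge0}s^{-n/2}\|hT^n\|$ is a norm equivalent to total
variation, and for small $h$ we have
$N(h')\le\sqrt s\,\big(1+CN(h)\big)N(h)$. If $\delta_0$ is small, the iterates
$h^n$ therefore decay geometrically, and the product $\prod_n(1+CN(h^n))$ is
bounded. Hence $N(h^n)\le Cs^{n/2}N(h^0)$. Finally,
$\|\nu^n-\nu^*\|\le C\|h^n\|$ and $\|h^0\|\le\delta$.
\end{proof}

\end{document}
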